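# Pointwise estimation in weak Hölder classes with an unknown weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a regression function at a point under the weak Hölder condition, when the averaging weight in this condition is known only up to an $L_2$-error $r$. The minimax rate then depends on the arrangement of the scales at which the condition holds. If the ratios of the scales are at least $e^{1/N}$, the best possible rate is $n^{-\beta/(2\beta+1)}+(r/n)^{1/3}N^{-1/2}$. A power grid of $N$ scales attains it, whereas the denser geometric grid gives $N^{-1/3}$ in place of $N^{-1/2}$. For a single scale and small $r$ the sharp constant is found.

**Key words:** asymptotic efficiency, exponential sums, Mellin convolution, minimax, nonparametric regression, weak Hölder condition.

**AMS Subject Classification:** primary 62G08; secondary 62G20.

## 1 Introduction

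Minimax estimation of a function at a point has a large literature [see, for example, Ibragimov and Hasminskii (1981), Sacks and Ylvisaker (1981), Donoho (1994), Lepski and Spokoiny (1997)].

Galtchouk and Pergamenshchikov (2004) obtained a sharp constant in this problem by means of a *weak Hölder condition*. The function has a bounded derivative, and its average over the window of half-width $h_n=n^{-1/(2\beta+1)}$ is within $\delta h_n^\beta$ of its value at the centre. They proved that the indicator kernel estimate is efficient as $n\to\infty$ and then $\delta\to0$. Brua (2007) applied the method to heteroscedastic models.

The weight in this condition is precisely the kernel of the estimate. This paper asks what the condition is worth when the statistician knows only that it holds for *some* weight within $L_2$-distance $r$ of the uniform one.

With a known weight, one scale suffices for the rate $n^{-\beta/(2\beta+1)}$. With a fixed $r>0$, one scale gives only the rate $n^{-1/3}$, which already follows from the bound on the derivative. The same is true of all dyadic scales together. We therefore impose the condition on a set of scales with ratios at least $e^{1/N}$. Theorems 3.1 and 4.1 show that for the best such set the minimax risk has the order

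$$n^{-\beta/(2\beta+1)}+(r/n)^{1/3}N^{-1/2},$$

uniformly in $N$ and in bounded $r$. The geometric grid is the densest admissible set, yet its second term is $(r/n)^{1/3}N^{-1/3}$. For the fixed sequence of scales $m^{-a}$, $m\ge1$, ignorance of the weight replaces $\beta$ by $\min(\beta,\,1+3/(2a))$. Theorem 5.1 gives the sharp constant for one scale and small $r$.

Unknown kernels have been studied under other hypotheses. Goldenshluger and Lepski (2008) select from a compact parametric family of kernels. Juditsky and Nemirovski (2009) mimic an unknown filter from an $\ell_2$-ball up to a logarithmic factor. Both bounds involve the bias at neighbouring points, which the weak Hölder condition does not control. Cai and Low (2004) and Juditsky and Nemirovski (2018) treat finite unions of convex classes, whereas our union is infinite-dimensional. We have not found the dependence on the set of scales studied before.

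We borrow the use of commuting pairs of kernels from Goldenshluger and Lepski (2008), and the min–max of pairwise estimates from Juditsky and Nemirovski (2018). Changing a kernel by dividing transforms is a Tauberian device, as in Shapiro (1968).

The main difficulty is that one function may satisfy the condition with two weights which indicate different values at the point. Two weights can be compared through multiplicative convolution, but this involves a continuum of scales, and the given scales must serve as quadrature nodes. A geometric grid resonates with functions that are periodic in $\ln|x-z_0|$. On a power grid the corresponding exponential sums have square-root cancellation, which explains the gain.

Section 2 defines the classes and the risk. Sections 3 and 4 contain the lower and upper bounds. Section 5 treats a single scale, and three analytic lemmas are proved in the Appendix.

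## 2 Statement of the problem

We observe

$$y_k=S(x_k)+\xi_k,\qquad x_k=k/n,\quad 1\le k\le n,\tag{2.1}$$

with independent $\xi_k\sim\mathcal N(0,\sigma^2)$, and estimate $S(z_0)$ for a given $z_0\in(0,1)$. Fix $\beta>1$ and $\delta,L,r^*>0$. Put $h_n=n^{-1/(2\beta+1)}$ and $\varphi_n=h_n^{-\beta}$. Norms refer to $(0,1)$ unless stated otherwise.

For $S\in C^1(\mathbf R)$ with $|\dot S|\le L$ and $F\in L_1(0,1)$, set

$$g(x)=\frac{S(z_0+x)+S(z_0-x)}2-S(z_0),\qquad B_F(t)=\int_0^1F(u)g(tu)\,du .$$

If $\int F=1$, then $B_F(t)$ is the bias at $z_0$ of the kernel $F(|u|)/2$ with bandwidth $t$. Clearly

$$B_F(0)=0,\qquad |B_F(t)-B_F(t')|\le L\|F\|_2|t-t'|.\tag{2.2}$$

Denote the uniform weight by $\mathbf 1$. For $0\le r\le r^*$ let

$$\mathcal K_r=\Big\{K:\ \int_0^1K=1,\ \|K-\mathbf 1\|_2\le r\Big\}.$$

For a set of scales $H\subset(0,1]$, the class $\mathcal U_r(H)$ consists of all $S\in C^1(\mathbf R)$ with $|\dot S|\le L$ for which there is $K\in\mathcal K_r$ such that

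$$|B_K(t)|\le\delta t^\beta\qquad\text{for all }t\in H.\tag{2.3}$$

The minimax risk is

$$\mathcal R_n(r,H)=\inf_{\tilde S}\ \sup_{S\in\mathcal U_r(H)}\mathbf E_S|\tilde S-S(z_0)|.$$

**Remark 2.1.** The class $\mathcal U_0(\{h_n\})$ is the vicinity of zero defined by Galtchouk and Pergamenshchikov (2004), with radius $2\delta$. Any other centre can be subtracted from the data without changing the minimax risk.

For an integer $N\ge1$, call $H$ *$N$-separated* if $|\ln t-\ln t'|\ge1/N$ for all distinct $t,t'\in H$. We consider in particular

$$H^{\rm pow}_{N,h}=\{h(m/N)^{3/2}:1\le m\le N\},\qquad H^{\rm geo}_N=\{e^{-m/N}:m\ge0\},$$

which are both $N$-separated, and $H^{(a)}=\{m^{-a}:m\ge1\}$ for $a>0$. Put

$$\gamma_0=1+\frac3{2a},\qquad\gamma=\min(\beta,\gamma_0).$$

Positive constants $c,C$, and the meaning of "large $n$", depend only on $\beta,\delta,L,r^*,\sigma,z_0$ and $a$.

## 3 Lower bound

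**Theorem 3.1.** *For large $n$, all $N\ge1$ and all $0\le r\le r^*$:*

*(a) $\mathcal R_n(r,H)\ge c\,\big(\varphi_n^{-1}+(r/n)^{1/3}N^{-1/2}\big)$ for every $N$-separated $H$;*

*(b) $\mathcal R_n(r,H_N^{\rm geo})\ge c\,\big(\varphi_n^{-1}+(r/n)^{1/3}N^{-1/3}\big)$;*

*(c) $\mathcal R_n(r,H^{(a)})\ge c\,r\,n^{-\gamma/(2\gamma+1)}$.*

**Proof.** Fix a smooth $V:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Suppose that $S_0,S_1\in\mathcal U_r(H)$ satisfy

$$S_1(x)-S_0(x)=\theta V(|x-z_0|/h),\qquad 1/n\le h\le1,\quad0<\theta\le(nh)^{-1/2}.$$

Then $\sum_k(S_1-S_0)^2(x_k)\le\theta^2(2nh+1)\le3$, and therefore

$$\mathcal R_n(r,H)\ge\frac\theta2\int\min(d\mathbf P_{S_0},d\mathbf P_{S_1})\ge c\theta.\tag{3.1}$$

First take $S_0=0$, $h=h_n$ and $\theta=\min(1,2^{-\beta}\delta)h^\beta$. For $S_1$ we have $B_{\mathbf 1}(t)=0$ when $t\le h/2$, and $|B_{\mathbf 1}(t)|\le\theta\le\delta t^\beta$ otherwise. Also $\sup|\dot S_1|\to0$. Hence $\mathcal R_n(r,H)\ge c\varphi_n^{-1}$ for every $H$.

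For the remaining terms we may assume $0<r\le1$, since the risk increases with $r$. Let $H\cap[h/4,1]$ be $N$-separated and put $\ell=1/(4N)$. Fix $W\in C^1(\mathbf R)$ supported in $[-2,0]$, with $\int W=0$ and $\int_{-1}^0W=1$. Define

$$w(x)=\sum_{t\in H}c_t\,W\Big(\frac{x-t}{\ell t}\Big),\qquad\text{where }c_t=0\text{ for }t\le h/2 .$$

Since $1-2\ell\ge\max(1/2,e^{-1/N})$, the intervals $(t(1-2\ell),t)$ with $t\in H$, $t>h/2$, are disjoint and contain no point of $H$. Consequently, for all $t\in H$,

$$\int_0^tw=0,\qquad\frac1{\ell t}\int_{t(1-\ell)}^tw=c_t,\tag{3.2}$$

and $|\dot w|\le CNh^{-1}\max|c_t|$.

Take $S_0(x)=w(|x-z_0|)$. By (3.2) it has $B_{\mathbf 1}=0$ on $H$. For $S_1$ we use the weight $K=(1-\lambda)\mathbf 1+\lambda J$, where $0<\lambda\le1$ and $J$ is a probability density on $(0,1)$. By (3.2), $S_1$ has $B_K=0$ on $H$ provided that

$$\int_0^1J(u)w(tu)\,du=d(t):=\frac\theta\lambda\int_0^1K(u)\big(1-V(tu/h)\big)du,\qquad t\in H.\tag{3.3}$$

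Note that $d(t)=0$ for $t\le h/2$, and that $|d(t)|+|t\dot d(t)|\le C\theta/\lambda$.

In case (a) take

$$J=\ell^{-1}1_{[1-\ell,1]},\qquad\lambda=r\sqrt\ell,\qquad c_t=d(t).$$

Then $K\in\mathcal K_r$ and (3.3) holds. The derivatives of $S_0$ and $S_1$ are bounded by $C\theta N^{3/2}/(rh)$.

In case (b) put $q=e^{-1/N}$ and take

$$J=\frac{1-q}\ell\sum_{j\ge0}1_{[q^j(1-\ell),\,q^j]},\qquad\lambda=\frac r3,\qquad c_t=\frac{d(t)-q\,d(qt)}{1-q}.$$

Here $0\le J\le4$, so $K\in\mathcal K_r$. The left side of (3.3) equals $(1-q)\sum_jq^jc_{tq^j}$, which telescopes to $d(t)$. The bounds on $d$ give $|c_t|\le C\theta/\lambda$. Thus the derivatives of $S_0$ and $S_1$ are bounded by $C\theta N/(rh)$.

Let $\mu=3/2$ in case (a) and $\mu=1$ in case (b). Both functions belong to $\mathcal U_r(H)$ when $\theta\le crhN^{-\mu}$, so (3.1) gives

$$\mathcal R_n(r,H)\ge c\min\big(rhN^{-\mu},(nh)^{-1/2}\big).\tag{3.4}$$

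Both terms in the minimum equal $(r/n)^{1/3}N^{-\mu/3}$ at

$$h_*=\big(N^{2\mu}/(r^2n)\big)^{1/3}.\tag{3.5}$$

If $h_*\le h_n$, take $h=h_*$. Otherwise this common value is less than $\varphi_n^{-1}$. This proves (a) and (b).

Finally, $H^{(a)}\cap[h/4,1]$ is $N$-separated for some $N\le Ch^{-1/a}$. Apply (3.4) with $\mu=3/2$ and $h=n^{-1/(2\gamma_0+1)}$. Together with the bound $c\varphi_n^{-1}$, this gives (c). $\square$

## 4 Upper bound

For $F,G\in L_1(0,1)$ define the Mellin convolution

$$(F\star G)(u)=\int_u^1F(u/v)G(v)\frac{dv}v .$$

It is commutative and associative, and $\int F\star G=\int F\int G$. The norms $\|F\|_1$ and $\|F\|_*=\int_0^1|F(u)|u^{-1}du$ are submultiplicative. By Fubini's theorem,

$$B_{F\star G}(t)=\int_0^1G(v)B_F(tv)\,dv.\tag{4.1}$$

Fix a smooth probability density $p$ supported in $[1/2,1]$, and put $p_3=p\star p\star p$.

**Definition.** A set $H$ *has accuracy $\varepsilon$ below $h$* if the following holds. For each $\psi\in\{p,p_3\}$ and $0<t\le h$ there is a finitely supported signed measure $\pi_{\psi,t}$ on $H\cap[ct,h]$, of mass one and total variation at most $C$, such that

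$$\Big|B_{\psi\star F}(t)-\int B_F\,d\pi_{\psi,t}\Big|\le C\|F\|_2\,\varepsilon\tag{4.2}$$

for all $F\in L_2(0,1)$ and all $S$ with $|\dot S|\le L$.

Let $H$ have this property, with $1/n\le h\le\min(z_0,1-z_0)$, and write $\pi=\pi_{p_3,h}$. Put $y(x)=y_k$ on $(x_{k-1},x_k]$, and introduce the window averages

$$\bar y(t)=\frac1{2t}\int_{z_0-t}^{z_0+t}y(x)\,dx .$$

With the constant $M$ of Lemma 6.1, let

$$\mathcal G=\Big\{G:\ \int_0^1G=1,\ \|G\|_*\le M,\ \|G-p\|_1\le Mr\Big\}.$$

The estimate is

$$\hat S=\inf_{G\in\mathcal G}\sup_{G'\in\mathcal G}T(G,G'),\qquad T(G,G')=\int\bar y\,d\pi+\int_0^1(p\star G\star G'-p_3)(v)\,\bar y(hv)\,dv.\tag{4.3}$$

It is a Lipschitz function of the observations, and hence measurable.

**Theorem 4.1.** *For large $n$, all $N\ge1$ and all $0\le r\le r^*$:*

*(a) $\mathcal R_n(r,H^{\rm pow}_{N,h})\le C\big(\varphi_n^{-1}+(r/n)^{1/3}N^{-1/2}\big)$ for $h=\min\big(h_n,N(r^2n)^{-1/3}\big)$;*

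*(b) $\mathcal R_n(r,H_N^{\rm geo})\le C\big(\varphi_n^{-1}+(r/n)^{1/3}N^{-1/3}\big)$;*

*(c) $\mathcal R_n(r,H^{(a)})\le Cn^{-\gamma/(2\gamma+1)}$.*

*Each bound is attained by an estimate of the form (4.3).*

**Proof.** We first show that accuracy $\varepsilon$ below $h$ implies

$$\sup_{S\in\mathcal U_r(H)}\mathbf E_S|\hat S-S(z_0)|\le C\big(h^\beta+r\varepsilon+(nh)^{-1/2}\big).\tag{4.4}$$

Define the step function $\xi(x)$ in the same way as $y(x)$, and put

$$\zeta=\frac1h\max_{t\le h}\Big|\int_{z_0-t}^{z_0+t}\xi(x)\,dx\Big| .$$

Doob's inequality, applied on each side of $z_0$, gives $\mathbf E\zeta\le C(nh)^{-1/2}$. For $t\le h$,

$$|\bar y(t)-S(z_0)-B_{\mathbf 1}(t)|\le L/n+\zeta h/t.\tag{4.5}$$

Let $S$ satisfy (2.3) with $K=\mathbf 1+R$. Lemma 6.1 provides $G_*\in\mathcal G$ and $A$ with

$$\mathbf 1\star G_*=K\star A,\qquad\|A-p\|_1\le Mr .$$

Take any $G'\in\mathcal G$ and put $Y=p\star G_*\star G'-p_3$. Then $\int Y=0$ and $\|Y\|_*\le C$. By (4.1) and (4.5),

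$$|T(G_*,G')-S(z_0)-\Delta|\le C(1/n+\zeta),\qquad\Delta=\int B_{\mathbf 1}\,d\pi+B_{\mathbf 1\star Y}(h).$$

Put $Z=A\star G'-p\star p$. Then $\|Z\|_1\le Cr$ and $\mathbf 1\star Y=p_3\star R+p\star K\star Z$. Hence

$$\Delta=\int B_K\,d\pi+\Big(B_{p_3\star R}(h)-\int B_R\,d\pi\Big)+\int_0^1Z(v)B_{p\star K}(hv)\,dv .$$

The first term is $O(h^\beta)$ by (2.3), and the second is $O(r\varepsilon)$ by (4.2). The same two relations give $|B_{p\star K}(t)|\le C(h^\beta+\varepsilon)$ for $t\le h$, so the third term is $O(rh^\beta+r\varepsilon)$. Thus, simultaneously for all $G'\in\mathcal G$,

$$|T(G_*,G')-S(z_0)|\le C(h^\beta+r\varepsilon+1/n+\zeta).$$

Since $T$ is symmetric,

$$\inf_GT(G_*,G)\le\hat S\le\sup_{G'}T(G_*,G'),$$

and (4.4) follows.

It remains to find the accuracy of the three sets. For $b\ne0$ put $\chi(y)=|b|y^{b-1}\psi(y^b)$. Then $\int\chi=1$ and

$$B_{\psi\star F}(t)=\int\chi(y)B_F(ty^b)\,dy.\tag{4.6}$$

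(a) Put $\varepsilon=hN^{-3/2}$, so that the scales are $\varepsilon m^{3/2}$. For $t<\varepsilon$, the unit mass at $\varepsilon$ satisfies (4.2) by (2.2).

For $t\ge\varepsilon$, write $t=\varepsilon X^{3/2}$ with $1\le X\le N$, and take $b=3/2$. Give the scale $t(m/X)^b=\varepsilon m^{3/2}$ the mass $\chi(m/X)/X$. By Lemma 6.2 these masses sum to $1+O(X^{-2})$, and we add the missing mass at $m=\lfloor X\rfloor$. By (4.6), Lemma 6.2 and (2.2), the left side of (4.2) is at most

$$C\|F\|_2\,tX^{-3/2}=C\|F\|_2\,\varepsilon .$$

(b) Move the mass $\psi(v)\,dv$ to the largest scale not exceeding $tv$. By (2.2), the accuracy is $\varepsilon=h/N$.

(c) Argue as in (a) with $b=-a$ and $X=t^{-1/a}$, adding the missing mass at $m=\lceil X\rceil$. Since $tX^{-3/2}=t^{\gamma_0}$, the accuracy is $\varepsilon=h^{\gamma_0}$.

In cases (a) and (b), apply (4.4) with $h=\min(h_n,h_*)$, where $h_*$ is given by (3.5) and is infinite for $r=0$. In case (c), take $h=n^{-1/(2\gamma+1)}$. $\square$

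**Remark 4.1.** The noise enters only through Doob's inequality. Theorem 4.1 therefore holds uniformly over all independent centred noises with variances at most $\sigma^2$.

**Remark 4.2.** Separation in Theorem 3.1(a) cannot be replaced by a bound on the number of scales. To see this, let $r\le N^{-2}$ and $b=N^{-1/4}$, and let $H$ consist of the points $h(m/N)^2$ and $h(m/N)^b$, $1\le m\le N$. Put $\varrho=h^\beta+hN^{-2}$.

By (2.2) and (2.3), $|B_{\mathbf 1}|\le C\varrho$ on $H$. The second derivative of $tB_{\mathbf 1}(t)$ is bounded by $L$, so interpolation between the points $h(m/N)^2$ extends this bound to $(0,h]$. Since $g=B_{\mathbf 1}+t\dot B_{\mathbf 1}$, integration by parts gives

$$\Big|\int p(y)g(xy^b)\,dy\Big|\le C\varrho/b,\qquad x\le h .$$

Let $\pi$ have the masses $p(m/N)/N$ at $h(m/N)^b$, and the missing mass at $h$. Lemma 6.2 yields $|\int B_R\,d\pi|\le C(h^\beta+rhN^{-7/4})$. By (2.3) and (4.5), a suitable $h$ makes the risk of $\int\bar y\,d\pi$ at most

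$$C\big(\varphi_n^{-1}+(r/n)^{1/3}N^{-7/12}\big).$$

For $N=\lfloor\ln n\rfloor$ and $r=N^{-2}$, this is of smaller order than the bound of Theorem 3.1(a). We do not determine the best rate for such clustered sets.

## 5 Case of a single scale

We return to $H=\{h_n\}$. Let $S_n^*$ be the indicator kernel estimate, that is, the mean of those $y_k$ for which $|x_k-z_0|\le h_n$. Put

$$\kappa=\Big(\frac1{\sqrt2}-\frac23\Big)^{1/2}.$$

**Theorem 5.1.** *Suppose that $n(r_nh_n)^3\to0$, and let $b_n=\delta+\kappa Lr_nh_n^{1-\beta}$. Then*

$$\lim_{n\to\infty}\frac{\varphi_n\mathcal R_n(r_n,\{h_n\})}{\mathbf E|\eta+b_n|}=1,\qquad\eta\sim\mathcal N(0,\sigma^2/2),$$

*and $S_n^*$ is asymptotically minimax.*

Thus the constant of the case $r=0$ is preserved exactly when $r_n=o(h_n^{\beta-1})$. Letting $\delta\to0$ in that case recovers the constant $\mathbf E|\eta|$ of Galtchouk and Pergamenshchikov (2004).

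**Proof.** Write $h=h_n$. The hypothesis implies $r_n\to0$ and $b_n/\varphi_n=o(n^{-1/3})$. We shall use the identity $\mathbf E|\eta+b|=\mathbf E\max(|\eta|,|b|)$.

For $S$ in the class put $f(u)=g(hu)/(Lh)$ and $\bar f=\int_0^1f$. By (2.3),

$$Lh|\bar f|=|B_{\mathbf 1}(h)|\le\delta h^\beta+r_nLh\|f\|_2 .$$

Since $\|f\|_2\le1$, we have $\bar f\to0$ uniformly over the class. Lemma 6.3, applied to $(f(u)-2\bar fu)/(1+2|\bar f|)$, gives $\|f\|_2\le\kappa+o(1)$. Hence $\varphi_n|B_{\mathbf 1}(h)|\le(1+o(1))b_n$. The error of $S_n^*$ is Gaussian, with mean $B_{\mathbf 1}(h)+O(1/n)$ and variance $(1+o(1))\sigma^2/(2\varphi_n^2)$. This proves the upper bound.

For the lower bound fix $0<\nu<1$ and $\tau,D>0$. By smoothing and slightly shrinking the extremal function of Lemma 6.3, choose $f\in C^1[0,\infty)$ vanishing near zero, with

$$\int_0^1f=0,\qquad\sup|\dot f|<1,\qquad\|f\|_2>(1-\nu)\kappa .$$

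Choose a smooth $U:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ beyond $1+\nu$. With $b'=(1-\nu)b_n$, $z=|x-z_0|$ and $V$ as in Section 3, define

$$S_{u,\pm}(x)=Lhf(z/h)+\varphi_n^{-1}\big(uU(z/h)\pm b'V(n^{1/3}z)\big).$$

For $|u|\le\tau^2$ and $n$ sufficiently large, $|\dot S_{u,\pm}|\le L$. For the weights $K=\mathbf 1\pm\lambda f/\|f\|_2$ we have, uniformly in $0\le\lambda\le r_n$,

$$\pm\varphi_nB_K(h)=\lambda Lh^{1-\beta}\|f\|_2-b'(1+o(1)).$$

Eventually this is negative at $\lambda=0$ and at least $-\delta$ at $\lambda=r_n$. By continuity, (2.3) holds for some $\lambda$. Hence $S_{u,\pm}$ belongs to the class.

Let $\mathbf P_u$ be the law of the observations when the term containing $V$ is deleted. The sum of squares of that term over the design tends to zero. So both laws $\mathbf P_{S_{u,\pm}}$ approach $\mathbf P_u$ in total variation, uniformly in $u$.

Put $\Lambda(x)=\min\big(\max(|x|,b'),\,b'+D\big)$. We have $\varphi_nS_{u,\pm}(z_0)=u\pm b'$ and $|x-b'|+|x+b'|\ge2\Lambda(x)$. Therefore, for any estimate $\tilde S$ and any $|u|\le\tau^2$, its maximal risk multiplied by $\varphi_n$ is at least

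$$\mathbf E_u\Lambda(\varphi_n\tilde S-u)-(b'+D)\,o(1).$$

Now average over $u\sim\mathcal N(0,\tau^2)$, noting that $|u|>\tau^2$ has probability at most $\tau^{-2}$. The family $\mathbf P_u$ is a Gaussian shift with information $I_n\le(2+2\nu+o(1))/\sigma^2$. Its posterior laws are Gaussian with variance $(I_n+\tau^{-2})^{-1}$. The loss $\Lambda$ is even and nondecreasing in $|x|$, so the posterior mean minimizes the posterior loss (Anderson's lemma). Hence

$$\varphi_n\mathcal R_n(r_n,\{h\})\ge\mathbf E\Lambda(\eta')-(b'+D)\big(\tau^{-2}+o(1)\big),\qquad\eta'\sim\mathcal N\big(0,(I_n+\tau^{-2})^{-1}\big).$$

Here $\mathbf E\Lambda(\eta')\ge\mathbf E\max(|\eta'|,b')-\mathbf E(|\eta'|-D)_+$. Divide by $\mathbf E|\eta+b_n|\ge c(1+b_n)$, and let successively $n\to\infty$, $\tau\to\infty$, $D\to\infty$ and $\nu\to0$. $\square$

## 6 Appendix

The first lemma regularizes a weight near zero. It keeps the stochastic term in (4.4) free of logarithms. For outer functions and Blaschke products, see Garnett (1981, Ch. II).

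**Lemma 6.1.** *There is $M=M(r^*)$ such that for each $K\in\mathcal K_r$, $r\le r^*$, there are real $A,G\in L_1(0,1)$ with*

$$\mathbf 1\star G=K\star A,\qquad\int_0^1G=1,\qquad\|G\|_*\le M,\qquad\|G-p\|_1\le Mr,\qquad\|A-p\|_1\le Mr .$$

**Proof.** Write $\hat F(s)=\int_0^1F(u)u^sdu$ and $\Pi_x=\{\operatorname{Re}s>-x\}$. Then $\widehat{F\star G}=\hat F\hat G$. By the Paley–Wiener theorem, the Hardy space $H^2(\Pi_x)$ consists exactly of the transforms $\hat F$ for which $2\pi\int_0^1|F|^2u^{1-2x}du$ is finite, and this quantity is the squared norm.

With $R=K-\mathbf 1$, put

$$k(s)=(1+s)\hat K(s)=1+(1+s)\hat R(s).$$

This function is analytic in $\Pi_{1/2}$, and $k(0)=1$. On the line $\operatorname{Re}s=-3/8$ we have $\ln^+|k|\le|1+s||\hat R|$ and $\int|\hat R|^2\le2\pi r^2$. By the Cauchy–Schwarz inequality, the Poisson integral of $\ln^+|k|$ at $s=0$ is at most $c_0r$, with $c_0$ absolute.

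Let $\Omega$ be the outer function in $\Pi_{3/8}$ with boundary modulus $\max(1,|k|)$. Then $|\Omega|\ge1$ and $|\Omega(0)|\le e^{c_0r}$. Moreover $|k|\le|\Omega|$, because $\hat K$ is bounded in $\Pi_{3/8}$ and $\ln|1+s|$ equals its own Poisson integral.

Factorize $k/\Omega=P\Psi$, where $P$ is the Blaschke product of $\Pi_{3/8}$ formed from the zeros $\rho$ of $k$ that lie in $\Pi_{1/4}$. Then $|\Psi|\le1$, $\Psi$ has no zeros in $\Pi_{1/4}$, and $|P(0)|,|\Psi(0)|\ge e^{-c_0r}$.

A Blaschke factor of $\Pi_x$ has modulus $|s-\rho|/|s+\bar\rho+2x|$, which decreases in $x$. At $s=0$ the inverse square of this modulus is

$$1+4x(x+\operatorname{Re}\rho)/|\rho|^2 .$$

For $\operatorname{Re}\rho>-1/4$, changing $x$ from $3/8$ to $2$ multiplies the last term by at most $75$. Since $1+75y\le(1+y)^{75}$ for $y\ge0$, the same zeros define a Blaschke product $P_*$ of $\Pi_2$ with

$$|P_*(0)|\ge|P(0)|^{75},\qquad|P_*|\le|P|\quad\text{in }\Pi_{3/8}.$$

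The function $-\ln|\Psi|$ is nonnegative and harmonic in $\Pi_{1/4}$. By Harnack's inequality, its values at two points of a horizontal line differ by a factor no larger than the ratio of their distances to the boundary. Hence

$$|\Psi(2)|\ge|\Psi(0)|^9,\qquad|\Psi(s+2)|^{17}\le|\Psi(s)|\quad\text{in }\Pi_{1/8}.$$

Define

$$\Gamma(s)=\frac{P_*(s)\Psi(s+2)^{17}}{P_*(0)\Psi(2)^{17}},\qquad m=e^{228c_0r}.$$

Then $\Gamma$ is analytic and bounded by $m$ in $\Pi_2$, and $\Gamma/k$ is analytic and bounded by $m$ in $\Pi_{1/8}$. Both equal $1$ at zero.

Let $\alpha$ be either of these functions. Then $m-\alpha$ has nonnegative real part in $\Pi_{1/8}$. Carathéodory's inequality gives

$$|m-\alpha(s)|\le(m-1)\frac{1+|z|}{1-|z|},\qquad z=\frac s{s+1/4}.$$

Consequently $|\alpha(s)-1|\le Cr(1+|s|)^2$ in $\Pi_{1/16}$.

Integration by parts gives $|\hat p(s)|\le C(1+|s|)^{-3}$ in $\Pi_2$. We may therefore define $G$ and $A$ by $\hat G=\Gamma\hat p$ and $\hat A=\Gamma\hat p/k$, and

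$$\int_0^1|G|^2u^{-3}du\le C,\qquad\int_0^1\big(|G-p|^2+|A-p|^2\big)u^{7/8}du\le Cr^2 .$$

The Cauchy–Schwarz inequality yields the three norm bounds. Finally, $\hat G(0)=1$ and $\hat G/(1+s)=\hat K\hat A$. Since $K$ and $p$ are real, we may replace $G$ and $A$ by their real parts. $\square$

**Lemma 6.2.** *Let $\chi$ be smooth and supported in $[y_0,y_1]\subset(0,\infty)$, and let $y^b\le1$ on this interval. For $X\ge1$ define the signed measure*

$$\nu(dy)=X^{-1}\sum_m\chi(m/X)\,\delta_{m/X}(dy)-\chi(y)\,dy .$$

*Then $|\int d\nu|\le CX^{-2}$, and for $0<t\le1$, $F\in L_2(0,1)$ and $|\dot S|\le L$,*

$$\Big|\int B_F(ty^b)\,\nu(dy)\Big|\le C\|F\|_2\,t\,\big(X^{-2}+|b|X^{-3/2}\big).$$

*Here $C$ depends only on $L$, $\chi$ and an upper bound for $|b|$.*

**Proof.** By Poisson summation,

$$E(\omega):=\int y^{i\omega-b/2}\,\nu(dy)=\sum_{j\ne0}\int\chi(y)y^{-b/2}e^{i(\omega\ln y-2\pi jXy)}dy .$$

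Suppose $|j|X\ge|\omega|/y_0$. Then the first derivative of the phase is at least $(2\pi-1)|j|X$ in modulus, and the next two are $O(|j|X)$. Two integrations by parts bound the term by $C(jX)^{-2}$. These terms sum to $O(X^{-2})$. The same computation with $\omega=b=0$ proves the first assertion.

Other indices exist only if $|\omega|>y_0X$, and their number is at most $2|\omega|/(y_0X)$. For them we use van der Corput's estimate (Stein (1993), Ch. VIII, §1.2): if $|\Theta''|\ge\lambda$ on an interval, then the integral of $e^{i\Theta}v$ over it is at most $C\lambda^{-1/2}(\sup|v|+\int|v'|)$ in modulus. Each such term is thus $O(|\omega|^{-1/2})$, and their sum is at most $C|\omega|^{1/2}/X\le C|\omega|X^{-3/2}$. Hence

$$|E(\omega)|\le C\big(X^{-2}+|\omega|X^{-3/2}\big).\tag{6.1}$$

Put $f(x)=g(tx)$ for $x\le1$ and $f(x)=g(t)(2-x)_+$ for $x>1$. The function $\Phi(z)=e^{z/2}f(e^z)$ and its derivative have $L_2(\mathbf R)$-norms at most $Ct$. For $Q(u)=\int f(uy^b)\,\nu(dy)$ we have

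$$e^{z/2}Q(e^z)=\int\Phi(z+b\ln y)\,y^{-b/2}\,\nu(dy).$$

The Fourier transform of this function at $\tau$ is that of $\Phi$ multiplied by $E(b\tau)$. By Plancherel's theorem and (6.1), $\|Q\|_2\le Ct(X^{-2}+|b|X^{-3/2})$. Since $\int B_F(ty^b)\,\nu(dy)=\int_0^1FQ$, the lemma follows. $\square$

**Lemma 6.3.** *If $f$ is $1$-Lipschitz on $[0,1]$ and $f(0)=\int_0^1f=0$, then $\|f\|_2\le\kappa$. Equality holds for $f(u)=\min(u,\,2-\sqrt2-u)$.*

**Proof.** We may assume $f(1)\le0$. For $y\ge0$ let $m_\pm(y)$ be the measure of $\{\pm f>y\}$, and put $I_\pm(y)=\int_y^\infty m_\pm$.

The function crosses each positive level below its maximum at least $k_+=2$ times, and each negative level above its minimum at least $k_-=1$ time. By the Lipschitz condition, $m_\pm$ decreases at rate at least $k_\pm$ while it is positive. Hence

$$I_\pm\le m_\pm^2/(2k_\pm).$$

Put $v=I_+(0)=I_-(0)$. Since $m_+(0)+m_-(0)\le1$, we get $(2+\sqrt2)\sqrt v\le1$. The same inequality gives $(\sqrt{I_\pm})'\le-\sqrt{k_\pm/2}$ almost everywhere on $\{I_\pm>0\}$. Therefore

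$$\|f\|_2^2=2\int_0^\infty(I_++I_-)\le\frac23(1+\sqrt2)\,v^{3/2}\le\frac{2(1+\sqrt2)}{3(2+\sqrt2)^3}=\kappa^2 .$$

For the stated function, every inequality above is an equality. $\square$
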